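# Rewinding Double Oracle: When Population-Based Solvers Can Skip the Payoff Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Oracle (DO) and PSRO solve a two-player zero-sum game by growing a population of best responses. With $k$ discovered strategies they make $O(k)$ oracle calls, but they estimate a payoff table with order $k^2$ entries. We show that whether this quadratic cost can be avoided depends on the accuracy of the oracle. We introduce Rewinding Double Oracle (RDO), which inserts each new strategy at an earlier checkpoint and evaluates strategies less often as they age. With exact best responses, RDO reaches full-game exploitability $\varepsilon$ using $O(k)$ oracle calls and $O(k\ln^2k/\varepsilon^2)$ noisy episodes in expectation. This pair of bounds is optimal up to the logarithms. In contrast, for any $\rho,\xi>0$ and all small $\varepsilon$, an oracle with error $\rho\varepsilon$ can force every solver to make $k^{2-\xi}$ queries, even with noiseless payoffs. The same construction removes the square-root speed-up of Hazan and Koren. Between these regimes, oracle error $(\varepsilon/\ln k)^{O(1/\xi)}$ still allows $k^{1+\xi}\,\mathrm{poly}(\ln k/\varepsilon)$ episodes.

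## 1 Introduction

Population-based methods are a standard way to approximate equilibria of games too large to write down. DO (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) solve the game among the strategies found so far, then ask an oracle for best responses to that solution. They consume two resources: oracle calls, and simulated games, or *episodes*, between known strategies.

**The table is the quadratic cost.** Each newcomer is evaluated against every opposing incumbent, so simulation grows quadratically with the population. Liu et al. (2026) report that it dominates the running time of PSRO. If the final $k$ strategies were known in advance, $\tilde O(k/\varepsilon^2)$ payoff queries would suffice (Grigoriadis and Khachiyan, 1995). The extra factor $k$ comes from meeting them one at a time.

**Inserting a strategy in the past.** Virtual Double Oracle (VDO), due to Wang, Aristi Reina and Papadaki (2026), tries to remove the penalty for late arrival. It gives a newcomer the weight it would have earned against the opponent's history. Its guarantee needs exact payoffs, concerns only the discovered population, and assumes that the total *insertion cost* is linear in $k$. The difficulty is that a newcomer may have overtaken all incumbents since the last oracle call.

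A solver with a simulator can return to that last call and insert the newcomer there. The oracle's earlier answer certifies that the newcomer had no lead at that time, so the solver does not even need to evaluate its history.

**Oracle accuracy changes the exponent.** This certificate weakens when responses are approximate, and Wang et al. observe that VDO can then do worse than a uniform reset. We prove an obstruction that applies to every solver. An approximate oracle can keep returning old strategies, and release a new one only after the solver has explored a fresh part of the table.

**Contributions.**

1. We give a solver that makes a constant number of exact oracle calls and $O(\ln^2k/\varepsilon^2)$ episodes per discovered strategy (Theorem 3), and a lower bound matching it up to the logarithms (Proposition 4).
2. We show that oracle error equal to any fixed fraction of $\varepsilon$ forces nearly quadratic cost as $\varepsilon\to0$ (Theorem 5). When all strategies are listed in advance, such an oracle gives almost no speed-up (Corollary 6).
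3. We recover almost linear cost when the oracle error is inverse polynomial in $\ln k$ and $1/\varepsilon$ (Theorem 7).

| Method | Oracle error | Oracle calls | Episodes |
|---|---|---|---|
| DO with an estimated table | small multiple of $\varepsilon$ | $O(k)$ | $\tilde O(k^2/\varepsilon^2)$ |
| Leaders (Hazan and Koren, 2016) | $0$ | $\tilde O(k/\varepsilon^2)$ | $\tilde O(k/\varepsilon^2)$, noiseless |
| Theorem 3 | $0$ | $O(k)$ | $O(k\ln^2k/\varepsilon^2)$ |
| Theorem 7 | $(\varepsilon/\ln k)^{O(1/\xi)}$ | $O(k)$ | $\tilde O(k^{1+\xi}/\varepsilon^2+k/\varepsilon^4)$ |
| Any solver (Theorem 5) | $\rho\varepsilon$ | $Q$ | at least $k^{2-\xi}-Q$ |

## 2 Background

**Two-player zero-sum games.** The players have finite strategy sets $S_1,S_2$. Player 1 receives $u_1(\pi_1,\pi_2)=\pi_1^\top A\pi_2$, where $A$ has entries in $[-1,1]$, and player 2 receives $u_2(\pi_2,\pi_1)=-u_1(\pi_1,\pi_2)$. Full-game exploitability is

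$$\mathrm{Exploit}(\pi_1,\pi_2)=\max_{s\in S_1}u_1(s,\pi_2)+\max_{s\in S_2}u_2(s,\pi_1).$$

A profile is an *$\varepsilon$-equilibrium* if this quantity is at most $\varepsilon$. We take $0<\varepsilon<1$.

**Access to the game.** A solver initially knows one strategy per player. It can make two kinds of query.

- An *episode* takes two known pure strategies and returns a payoff in $[-1,1]$. Its mean, given the past, is the corresponding entry of $A$.
- A *call* to a $\delta$-oracle takes a mixture $\pi_{-i}$ of known strategies. It returns some $s\in S_i$ with $u_i(s,\pi_{-i})\ge\max_{s'}u_i(s',\pi_{-i})-\delta$, and $s$ becomes known. The choice among valid answers may depend on the past. The oracle is *exact* if $\delta=0$.

The output must be supported on known strategies. We write $k$ for the number of known strategies of both players together.

**VDO and insertion costs.** VDO runs multiplicative weights updates (MWU) at rate $\eta$. A newcomer with cumulative historical utility $U$ receives weight $e^{\eta U}$. The cost of its insertion is the logarithm of the factor by which the total weight grows. Discounted VDO reconstructs all weights at a slower common rate $\eta/\beta$.

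**Theorem 1** (Wang et al., 2026, Theorem 4). *Start VDO from singleton populations with exact payoffs, and let $\mathcal I$ be the total insertion cost of both players. For every expansion sequence, the average profile after $T$ rounds has exploitability at most $\mathcal I/(\eta T)+\eta$ within the final populations.*

## 3 Rewinding Double Oracle

### 3.1 Inserting at a Checkpoint

Assume an exact oracle. Call time $t$ a *checkpoint* if the oracle's responses to both average strategies at time $t$ are already in the populations. Time $0$ also counts.

**Lemma 2** (No lead at a checkpoint). *At a checkpoint, no strategy of the full game has greater cumulative utility than the best incumbent.*

*Proof.* By bilinearity, cumulative utility is $t$ times the utility against the average opponent. An incumbent maximises the latter. ∎

Suppose that, on each discovery, VDO erases the rounds since the last checkpoint and inserts the newcomer there. Each insertion then at most doubles the total weight. At a final checkpoint $T$, Theorem 1 and Lemma 2 give

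$$\mathrm{Exploit}\le\frac{k\ln2}{\eta T}+\eta$$

in the full game, however rarely the oracle is called. It remains to remove the payoff table.

### 3.2 Discounting by Age

We give each strategy $s$ its own discount

$$\beta_s=1+\#\{\text{strategies that its player discovered after }s\}.$$

For a vector $V$ of scores, the player uses the mixture

$$x(V)_s=\exp\!\big(\eta(V_s-\lambda)/\beta_s\big),\tag{1}$$

where $\lambda$ makes the entries sum to one. Old strategies move slowly, so they need few evaluations. The natural evaluation distribution is $h(s)\propto1/\beta_s$, whose normalising constant is only logarithmic.

Let $q$ be a distribution on player $i$'s population and $y$ an opponent mixture. A *$(q,y)$-sample* draws $s\sim q$ and $s'\sim y$ and runs one episode. It returns the vector whose coordinate $s$ is player $i$'s payoff divided by $q(s)$, and whose other coordinates are zero. Its mean is $u_i(\cdot,y)$.

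> **Algorithm 1: one run of RDO with population budget $K$**
>
> Set $H=1+\ln K$, $B=\lceil(1000H/\varepsilon)^2\rceil$ and $\eta=B^{-1/2}$. Start with an empty history and scores $V_1=V_2=0$ on all known strategies. Repeat until the history contains $K$ blocks:
>
> 1. **Trial.** For $t=1,\dots,B$, both players set $x_i^t=x\big(V_i+2\sum_{r<t}\hat u_i^r\big)$. Each then draws a $(q_i^t,x_{-i}^t)$-sample $\hat u_i^t$, where $q_i^t=(h_i+x_i^1+x_i^t)/3$.
> 2. **Check.** Call each player's oracle on the opponent's average mixture over the history and the trial.
> 3. **Rewind.** If a response is new, discard the trial. Abort if more than $K$ strategies are now known. Otherwise insert each newcomer with its player's current maximum score.
> 4. **Commit.** If neither response is new, append the trial to the history. Add to each $V_i$ the sum of $B$ fresh $(h_i,\bar x_{-i})$-samples, where $\bar x_{-i}$ is the opponent's average in this trial.
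>
> Return the average profile of the history.

The samples in step 4 must be fresh. The oracle's verdict depends on the trial samples, so those that survive the check are biased.

RDO starts with $K=2$ and doubles $K$ after each abort, keeping all known strategies. When a run finishes, its last check has supplied best responses to its output. RDO uses them to estimate the exploitability to within $\varepsilon/4$, with failure probability at most $1/(200K)$. This takes $O(H/\varepsilon^2)$ episodes. RDO stops if the estimate is at most $3\varepsilon/4$, and otherwise makes a new run with the same $K$.

### 3.3 From Trial Blocks to Full-Game Guarantees

**Theorem 3** (RDO: nearly linear total cost). *With an exact oracle, RDO stops almost surely and returns an $\varepsilon$-equilibrium with probability at least $0.99$. For every $k\ge2$, its expected cost while at most $k$ strategies are known is at most $32k$ oracle calls and $O(k\ln^2k/\varepsilon^2)$ episodes.*

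*Proof sketch; details in Appendix A.* The mixture (1) is the gradient of a convex potential that dominates every score. Inserting a newcomer and ageing all incumbents raises this potential by $O(H\sqrt B)$. A committed block raises it by the player's payoff plus an error of the same order, and the two players' payoffs cancel. Finally, Lemma 2 traces the last best response back through a chain of earlier best responses. The estimation error of each link grows with its age, and these ages sum to at most $K$. ∎

**Proposition 4** (Optimality). *For every $C\ge1$ there is $c>0$ with the following property. Let $\varepsilon\le c$ and $k\ge8$. Suppose a solver finds an $\varepsilon$-equilibrium with probability at least $0.9$ on all games with at most $k$ strategies and an exact oracle. Then its worst-case expected number of calls is $\Omega(k)$. If that number is at most $Ck$, its worst-case expected number of episodes is at least $ck/\varepsilon^2$.*

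Appendix A.5 gives the proof.

## 4 Approximate Best Responses

### 4.1 The Concealment Problem

With a $\delta$-oracle, an undiscovered strategy may lead by $\delta t$ at a checkpoint. These errors accumulate over the $K$ checkpoints of a run. The next theorem shows that no other way of using the oracle avoids a large loss.

**Theorem 5** (Nearly quadratic cost is necessary). *For all $\rho,\xi\in(0,1)$ there is $\varepsilon_0>0$ such that the following holds for every $\varepsilon\le\varepsilon_0$ as $k\to\infty$. For every randomised solver making at most $k^{2-\xi}$ queries, there are a game with at most $k$ strategies, noiseless episodes and a $\rho\varepsilon$-oracle on which it finds an $\varepsilon$-equilibrium with probability $o(1)$.*

*Proof sketch; details in Appendix B.* The game contains a long sequence of strategies, each beating its predecessors. Below each lies a tree with nearly $k$ leaves. Payoffs grow rapidly with depth, which lets the oracle withhold the next strategy until the current tree has been traversed.

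The trees have nearly $k^2$ nodes in total. We fit them into $k$ strategies by representing each node as a small random set of public strategies. Further public strategies answer every concentrated query. For the remaining queries, a list-decoding bound shows that overlaps between the sets rarely reveal a shortcut. ∎

The proof also applies when the solver may name any strategy without discovering it. In that model Hazan and Koren (2016) showed that exact oracles reduce the cost from $\tilde O(k/\varepsilon^2)$ to $\tilde O(\sqrt k/\varepsilon^2)$.

**Corollary 6** (No square-root speed-up). *If all strategies are known from the start, Theorem 5 holds with $k^{1-\xi}$ in place of $k^{2-\xi}$.*

### 4.2 Nested Checkpoints

An oracle with much smaller error can still be used, provided that few checkpoints survive. We arrange this by occasionally rewinding further.

Fix an integer $L\ge1$. As before, start with budget $K=2$, and restart with $K$ doubled whenever more than $K$ strategies are known. For a large absolute constant $C_0$, set

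$$M=\lceil C_0L^2\ln(LK)/\varepsilon^2\rceil,\qquad b=\max\{2M,\lceil K^{1/(L+1)}\rceil\}.$$

Let $d\ge0$ be the least integer with $b^{d+1}\ge K$, so $d\le L$. A run has $T=M^{d+1}$ rounds. For $0\le j\le d$, divide them into consecutive *level-$j$ intervals* of length $M^{j+1}$. The known strategies are partitioned into groups $\mathcal P_0,\dots,\mathcal P_d$, and initially all lie in $\mathcal P_d$.

Each player runs one MWU learner per level, restarted at the beginning of each interval of that level. A learner makes $M$ updates, each using one fresh episode per expert.

- For $j\ge1$, the experts are the player's strategies in $\mathcal P_j$, and a learner with no experts is omitted. It updates after each accepted level-$(j-1)$ interval, against the opponent's average in that interval.
- At level $0$, the experts are the player's strategies in $\mathcal P_0$ and the current mixtures of its other learners. This learner supplies the played mixture and updates every round.

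After each level-$0$ interval, call the two oracles on the overall averages, stopping at the first new response. If there is none, accept the interval. Otherwise, suppose this is the $r$th discovery of the run, and take the largest $j\le d$ such that $b^j$ divides $r$. Move the newcomer and all of $\mathcal P_0,\dots,\mathcal P_{j-1}$ into $\mathcal P_j$, and rewind to the start of the current level-$j$ interval. Return the average profile once all $T$ rounds are accepted.

### 4.3 Guarantees for Accurate Oracles

**Theorem 7** (Almost linear cost with an approximate oracle). *Let $k$ be the final number of known strategies and $M=O(L^2\ln(Lk)/\varepsilon^2)$ the final value of $M$. With any $\delta$-oracle, the nested solver makes $O(k)$ calls and $O\big(LkM(k^{1/(L+1)}+M)\big)$ episodes. With probability at least $0.99$, its output satisfies*

$$\mathrm{Exploit}\le\varepsilon+2M^L\delta.$$

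Appendix C gives the proof. Taking $L=\lceil1/\xi\rceil$ and halving $\varepsilon$ yields the corresponding row of the table in Section 1.

## 5 Related Work

**The Double Oracle family.** Online Double Oracle (Dinh et al., 2022) and VDO bound learning rounds under exact payoff feedback. We take from Wang et al. the global-average response target, the accounting of insertions through a potential, and the idea of discounting history. Anytime PSRO (McAleer et al., 2022) and Simulation-Free PSRO (Liu et al., 2026) avoid an explicit table, but do not bound total cost nearly linearly in $k$. Bigger-number games force many oracle calls (Zhang and Sandholm, 2024; Li and Huang, 2026), and both of our lower bounds use them as components.

**Learning with few leaders.** The closest earlier result is the Leaders algorithm of Hazan and Koren (2016). With $k$ distinct leaders it has regret $O(\sqrt{kT\ln(kT)})$, using an exact leader and polylogarithmically many payoff queries in every round. It already treats recent leaders differently from old ones. Theorem 3 attains the same order of payoff cost with a number of oracle calls independent of $\varepsilon$. Comparison with a chain of leaders appears in Gofer et al. (2013). The $\tilde\Omega(\sqrt k)$ lower bound of Hazan and Koren also hides a path, but it concerns exact oracles.

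**Borrowed techniques.** The potential behind (1) is a weighted entropy, as in Bubeck et al. (2019). The auxiliary noise sequence in Appendix A.2 follows Nemirovski et al. (2009). The groups in Section 4.2 follow Bentley and Saxe (1980), and learners on nested time scales appear in Dagan et al. (2024) and Peng and Rubinstein (2024).

## 6 Discussion and Limitations

**What rewinding does.** With exact responses, finding and solving a population costs, up to logarithms, as much simulation as estimating one payoff per member. With error proportional to the target accuracy, no choice of meta-solver, checking schedule or reinitialisation achieves this in the worst case.

**Scope and limitations.** As for DO and VDO, our upper bounds refer to the population the solver itself discovers. They do not show that this population is small. Rewinding requires a simulator and gives no regret guarantee for discarded rounds. We do not count episodes used inside the oracle, our constants are not optimised, and we report no experiments. In Theorem 5 the oracle is adversarial and $\varepsilon_0$ decreases very quickly with $\xi$. The exact exponent for intermediate errors, such as $\delta=\varepsilon^2$, remains open.

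## A Proofs for RDO

Notation introduced in an appendix is local to it.

### A.1 The potential

Fix a run and a player, and drop the player index. Put $\tau_s=\beta_s/\eta$. The parameters satisfy

$$8\eta H\le1,\qquad \eta B=1/\eta=\sqrt B,\qquad 1/h(s)\le H\beta_s=\eta H\tau_s.$$

Define

$$\Phi(V)=\max_{x\in\Delta}\Big\{\langle x,V\rangle+\sum_s\tau_sx_s(1-\ln x_s)\Big\}=\min_{\lambda\in\mathbb R}\Big\{\lambda+\sum_s\tau_se^{(V_s-\lambda)/\tau_s}\Big\}.$$

The equality is Lagrange duality, and the optimisers are those in (1). The first formula shows that $\Phi$ is convex and that

$$D(V,g):=\Phi(V+g)-\Phi(V)-\langle x(V),g\rangle\ge0.$$

**Lemma 8.**

1. $\Phi(V)\ge\max_sV_s$.
2. *If $|g_s|\le\tau_s$ for all $s$, then $D(V,g)\le\sum_sx(V)_s\,g_s^2/\tau_s$.*
3. *Let $g^1,\dots,g^B$ be martingale differences with $|g_s^t|\le\tau_s$ and $\mathbb E[(g_s^t)^2\mid\text{past}]\le v\tau_s$. Then $\mathbb E\,D(V,\sum_tg^t)\le vB$.*
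4. *The initial potential and all increases at insertions total at most $2HK\sqrt B$.*

*Proof.* The optimal $\lambda$ is at least $\max_sV_s$, because each entry of (1) is at most one. This gives part 1.

For part 2, use the same $\lambda$ at $V+g$, together with $e^a\le1+a+a^2$ for $|a|\le1$.

For part 3, apply part 2 at each partial sum and take expectations. All linear terms have mean zero.

For part 4, first add a newcomer with $\tau=1/\eta$, leaving the other $\tau_s$ unchanged. Its score is at most $\lambda$, so by the second formula $\Phi$ grows by at most $1/\eta$. Now increase every other $\tau_s$ by $1/\eta$. By the first formula, $\Phi$ grows by at most $(1+\ln K)/\eta$. Each insertion therefore costs at most $2H/\eta$. The initial potential on $n$ strategies is at most $nH/\eta$. ∎

### A.2 One trial

Condition on the start of a trial. Write $u^t=u_i(\cdot,x_{-i}^t)$, $U=\sum_tu^t$ and $R=\sum_t\hat u^t$. Convexity gives

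$$\Phi(V+U)\le\tfrac12\Phi(V+2R)+\tfrac12\Phi\big(V+2(U-R)\big).$$

The vector $\hat u^t$ has at most one nonzero coordinate. It satisfies $|\hat u_s^t|\le3\eta H\tau_s$ and $x_s^t|\hat u_s^t|\le3$. Applying Lemma 8(2) in each round yields

$$\tfrac12\big[\Phi(V+2R)-\Phi(V)\big]\le\sum_t\langle x^t,\hat u^t\rangle+18\eta HB.$$

Since $x^1=x(V)$, we also have

$$\tfrac12\big[\Phi(V+2(U-R))-\Phi(V)\big]=\langle x^1,U-R\rangle+\tfrac12D\big(V,2(U-R)\big).$$

Hence

$$\Phi(V+U)-\Phi(V)\le\sum_t\langle x^t,u^t\rangle+Y,\tag{2}$$

where

$$Y=18\eta HB+\tfrac12D\big(V,2(U-R)\big)+\Big|\sum_t\langle x^t-x^1,\hat u^t-u^t\rangle\Big|\ \ge0.$$

Lemma 8(3) applies to $2(u^t-\hat u^t)$ with $v=12\eta H$. Also $|\langle x^t-x^1,\hat u^t\rangle|\le3$, so the last sum is a martingale with variance at most $9B$. Therefore $\mathbb EY\le27H\sqrt B$.

A run has at most $2K$ trials. Since $Y\ge0$, its sum over committed trials is at most its sum over all trials. The expectation of this sum is at most $54HK\sqrt B$, whichever trials the oracle lets through.

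### A.3 Committed scores

Condition on the decision to commit a trial. The sum $\widehat U$ of the fresh samples has mean $U$, by bilinearity, and

$$\Phi(V+\widehat U)=\Phi(V+U)+\langle x(V+U),\widehat U-U\rangle+D(V+U,\widehat U-U).\tag{3}$$

By Lemma 8(3) with $v=\eta H$, the $D$ terms have expected sum at most $HK\sqrt B$ over the run. The linear terms form a martingale with at most $KB$ nonzero increments, each of variance at most $\max_s1/h(s)\le HK$. The expected absolute value of their sum is thus at most $HK\sqrt B$.

We next compare scores with true utilities. Number the player's strategies in order of discovery. For $s,a\in\{1,\dots,K\}$, consider the commit samples drawn while $s$ is present and $\beta_s\le a$. In coordinate $s$, the difference between the mean and the sample has absolute value at most $2Ha$ and conditional variance at most $Ha$.

Let $N_w$ be the sum of the first $w$ such differences, and put $\theta=\eta/a$. Then $\exp(\theta N_w-\theta^2Haw)$ is a supermartingale. Let $Z_{s,a}\ge0$ be the supremum of its logarithm. Ville's inequality gives $\Pr(Z_{s,a}>y)\le e^{-y}$. Thus $Z=\max_{s,a}Z_{s,a}$ satisfies $\mathbb EZ\le1+2\ln K\le2H$, and always

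$$N_w\le\eta Hw+aZ/\eta.\tag{4}$$

Just after commit $j$, let $m_j$ be the largest true cumulative utility in the full game, $v_j$ the largest score, and $n_j$ the player's population size. Set $m_0=v_0=n_0=0$.

By Lemma 2, some incumbent $s$ attains $m_j$. Suppose it entered between commits $j'$ and $j'+1$, taking $j'=0$ for initial strategies. On entry its true cumulative utility was at most $m_{j'}$ and its score was $v_{j'}$. Through commit $j$, its discount is at most $n_j-n_{j'}$. So (4) gives

$$m_j-v_j\le m_{j'}-v_{j'}+\eta HB(j-j')+(n_j-n_{j'})Z/\eta.$$

Iterating from $j=K$ down to $0$, we obtain

$$m_K\le v_K+HK\sqrt B+KZ\sqrt B.\tag{5}$$

### A.4 Proof of Theorem 3

Combine (2), (3), (5) and parts 1 and 4 of Lemma 8. In a finished run, $m_K$ is at most the player's total payoff in committed rounds plus a nonnegative error. The expected error is at most

$$(2+54+2+3)HK\sqrt B=61HK\sqrt B.$$

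Add the bounds for the two players and divide by $KB$. The payoffs cancel, so

$$\mathbb E\big[\mathrm{Exploit}\cdot\mathbf 1\{\text{the run finishes}\}\big]\le122H/\sqrt B\le\varepsilon/8.$$

By Markov's inequality, a run finishes with exploitability above $\varepsilon/2$ with probability at most $1/4$. Allowing for an inaccurate test, it is repeated at the same budget with probability at most $1/2$. These bounds hold conditionally on all earlier runs. Each budget is therefore used at most twice in expectation. Since the game is finite, RDO stops almost surely.

The probability that any test is inaccurate is at most $\sum_{K=2,4,\dots}2/(200K)=0.01$. A run and its test use at most $4K$ calls and $O(KH^2/\varepsilon^2)$ episodes. While at most $k$ strategies are known, we have $K<2k$. Summing over these budgets proves the theorem. ∎

### A.5 Proof of Proposition 4

Let $n=\lfloor k/4\rfloor$. Each player has strategies $(j,\pm1)$ for stages $j=1,\dots,n$, and starts in stage 1. A later stage beats an earlier one by $\varepsilon$. Within stage $j$, player 1's payoff for signs $(a,b)$ is $(a-\theta_j)(b-\theta_j)/4$. The $\theta_j$ are independent and uniform on $[-1/4,1/4]$. Episodes take values $\pm1$. The oracle breaks ties in a fixed order that favours earlier stages.

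When stage $j$ is first reached, reveal all its strategies and $\theta_1,\dots,\theta_{j-1}$. Consider a call with mass $\mu$ on stage $j$ and conditional mean sign $\bar b$. Later strategies earn $\varepsilon$, while one stage-$j$ strategy earns at least

$$\varepsilon(1-\mu)+3\mu|\bar b-\theta_j|/16.$$

The call can therefore reveal stage $j+1$ only if $\mu>0$ and $|\bar b-\theta_j|\le6\varepsilon$. Otherwise it has at most three possible answers: the two stage-$j$ strategies and the best earlier strategy.

A profile that omits stage $n$ has exploitability at least $2\varepsilon$. So success requires passing $n-1$ stages, which proves the bound on calls.

Put $r=\lceil40C\rceil$ and $E=1/(w^4\varepsilon^2)$, where $w$ is a large constant and $\varepsilon\le1/(2w)$. We claim that $E$ adaptive episodes locate $\theta_j$ to within $6\varepsilon$ with probability $O(1/w)$. Partition its range into intervals of length between $w\varepsilon$ and $2w\varepsilon$. Replacing $\theta_j$ by its interval's midpoint changes the observation law by Kullback–Leibler divergence $O(Ew^2\varepsilon^2)$, hence by total variation $O(1/w)$. After this replacement, the success probability is at most $12/w$. This proves the claim.

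Suppose the solver passes stage $j$ with probability $p$ using at most $r$ calls and $E$ episodes there. Guessing the passing call and all earlier answers gives an estimator that succeeds with probability at least $p/(r3^r)$. Thus $p\le0.1$ when $w$ is large enough in terms of $C$. Summing over stages,

$$\mathbb E[\text{calls}]/r+\mathbb E[\text{episodes}]/E\ge0.8(n-1).$$

The first term is at most $k/40\le n/5$. Hence $\mathbb E[\text{episodes}]\ge nE/5$. ∎

## B Proofs of the Lower Bounds for Approximate Oracles

We build a symmetric game with target exploitability $1$ and oracle error $\rho$, and multiply its payoffs by $\varepsilon$ at the end.

### B.1 The game

Fix an integer $L$ with $\xi(L+10)>11$. Define constants

$$\lambda_0=1,\qquad\Gamma_l=8\lambda_l/\rho,\qquad\kappa_l=\Gamma_l\lambda_l,\qquad\lambda_{l+1}=\Gamma_l\kappa_l,\qquad\lambda=\lambda_L,$$

$$c=10(L+9),\quad\gamma=\frac{\rho}{4\lambda(3c+1)},\quad q=\lceil6/\gamma\rceil,\quad\sigma=\frac1{cq^2},\quad\Lambda=\frac{2+\lambda(c+1)}\sigma.$$

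Note that $\sigma\le\gamma\le1/\lambda$. Let $m\to\infty$ and put $N=m^{L+9}$. Implicit constants depend only on $L$ and $\rho$.

**The forest.** Take ordered roots $r_1,\dots,r_n$, with $2\le n\le N$, and call their set $R$. Each root except $r_n$ carries a complete ordered $m$-ary tree of depth $L$. A *family* is either the set of children of a node or the set $R$. Members of a family are siblings. Write $v\sim u$ if one node is the parent of the other, or if they are distinct non-root siblings.

Define a skew-symmetric matrix $J$ on the nodes. A node at depth $l\ge1$ beats its parent by $\kappa_{l-1}$ and each earlier sibling by $\lambda_l$. Non-adjacent pairs have entry zero. Thus $|J_{vu}|\le\lambda$.

The *type* of a non-root node consists of its depth and its position in its family. The roots form one more type. We often use the following fact: **each node has at most one neighbour of each type, and none of its own type.**

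**The strategies.** Each non-root type has its own *pool* of $N$ strategies. Each pool strategy $a$ has a companion strategy $a'$, its *mask*. The roots are also strategies.

A non-root node $v$ has a random *label set* $C_v$, which contains each member of its type's pool independently with probability $m/N$. For a root, put $C_v=\{v\}$. The payoff matrix is

$$A=A^{\rm root}+A^{\rm mask}+\sum_{v,u}J_{vu}\mathbf 1_{C_v}\mathbf 1_{C_u}^{\top}.$$

In $A^{\rm root}$, every root beats each earlier root and each non-root strategy by $1$. In $A^{\rm mask}$, each mask $a'$ beats $a$ by $\Lambda$. Both matrices are skew-symmetric and otherwise zero. For either player, strategy $a$ earns $(Az)_a$ against a mixture $z$.

The players have at most $6Lm^{L+10}$ strategies in total. The numbers of strategies and of nodes are both at most $N^2$. Call $z$ *flat* if it gives each pool strategy mass at most $\sigma$.

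### B.2 Properties of the random labels

We use the following case of Chernoff's bound. Let the $X_i$ be independent Bernoulli$(m/N)$ variables, with weights $0\le w_i\le w$ satisfying $\sum_iw_i\le wm^{L+7}$. The weighted sum has mean at most $w/m$, so

$$\Pr\Big(\sum_iw_iX_i\ge cw\Big)\le\Big(\frac e{cm}\Big)^c\le N^{-10}.\tag{6}$$

Let $W_{ab}$ count the ordered pairs $v\sim u$ with $a\in C_v$ and $b\in C_u$. Put $D_v(z)=\sum_{u\sim v}z(C_u)$, so that $(Wz)_a=\sum_{v:\,a\in C_v}D_v(z)$.

**Lemma 9.** *With probability $1-o(1)$, all of the following hold.*

- **(P1)** *Every non-root $v$ has $m/2\le|C_v|\le2m$. Every strategy labels at most $2m^l$ nodes of depth $l$.*
- **(P2)** *For every non-root $v$ and every strategy $b$, we have $\sum_{v'}|C_v\cap C_{v'}|\le c$. Here $v'\ne v$ ranges over the neighbours of nodes labelled by $b$. Moreover, all entries of $W$ are at most $c+1$.*
- **(P3)** *If $z$ gives each pool strategy mass at most $2\sigma$, the nodes with $D_v(z)\ge\gamma$ lie in $O(m)$ families. The sum of $D_v(z)$ over any one type is at most $2m^L$.*
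- **(P4)** *For every flat $z$, at most $m^4$ pool strategies $a$ have $(Wz)_a\ge(c+1)\gamma$.*

*Proof.* (P1) follows from Chernoff's bound and a union bound.

For (P2), only nodes $v'$ of the same type as $v$ contribute, and then $b$ belongs to another type. Condition on $C_v$ and on the nodes labelled by $b$, assuming their bounds in (P1). The sum has at most $4m^{L+1}$ independent Bernoulli terms, so (6) and a union bound apply. To bound $W_{ab}$ for a pool strategy $a$, choose a node $v$ labelled by $a$, if there is one. At most $c$ other nodes contribute, and each node contributes at most once. Symmetry of $W$ covers the roots.

For (P3), (6) and a union bound show that any two non-root families share at most $c$ labels. Define the mass of a family as the $z$-mass of all its labels. If $q$ non-root families each had mass at least $\gamma/3$, their union would have mass at least

$$q\gamma/3-\tbinom q2\,2c\sigma>1.$$

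So there are fewer than $q$ such families. There are also at most $3/\gamma$ individual roots of mass at least $\gamma/3$. A node with $D_v(z)\ge\gamma$ is adjacent to one of these roots or to a member of one of these families, since its neighbours are its parent, siblings and children. Each such root or family accounts for at most $m+2$ families. The sum over a type is at most $\sum_uz(C_u)\le2m^L$. This argument uses only the incidences of strategies in the support of $z$.

For (P4), first fix an empirical distribution $\hat z$ of $m$ strategies whose pool masses are at most $2\sigma$. Condition on the incidences of its support, assuming that they obey the load and intersection bounds just used. This fixes every $D_v(\hat z)$, and (P3) holds for $\hat z$.

For pool strategies $a$ outside the support, the events $(W\hat z)_a\ge c\gamma$ are independent. Each requires either that $a$ label one of the $O(m^2)$ non-root nodes with $D_v(\hat z)\ge\gamma$, or that the other nodes contribute at least $c\gamma$. By (6), the expected number of these events is $O(m^3)$. The probability that $m^4/2$ of them occur is therefore at most $2^{-m^4/2}$. A union bound covers all of the at most $N^{2m}$ choices of $\hat z$.

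Now let $z$ be any flat mixture. Since $W$ has bounded entries, Hoeffding's inequality shows that some empirical distribution $\hat z$ of $m$ samples from $z$ satisfies $\|\hat z-z\|_\infty\le\sigma$ and $\|W(\hat z-z)\|_\infty\le\gamma$. The count in (P4) is then at most $m^4/2+m$. ∎

Call this event $\mathcal G$. On $\mathcal G$, the entries of $A$ have absolute value at most $1/\varepsilon_0$, where

$$1/\varepsilon_0:=1+\Lambda+\lambda(c+1).$$

### B.3 The oracle

The oracle maintains a set of *exposed* nodes. The solver is told their label sets. It may use all pool strategies, all masks and all exposed roots, for either player.

Initially $r_1$ is exposed. After every exposure, we apply two rules until neither changes anything:

- **(R1)** Expose the first child of each exposed node.
- **(R2)** If an exposed node's last child is exposed, expose that node's next sibling, if it has one.

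We sometimes declare a non-root family *lucky* and expose all its members. The exposed nodes always form a prefix of each family. A family is *complete* if all its members are exposed.

The *transcript* records queries, answers, exposures, exposed label sets and lucky declarations. We follow the interaction until $r_n$ is exposed or the transcript becomes inconsistent with $\mathcal G$. The second possibility never occurs on $\mathcal G$.

**Episodes.** On a query $(a,b)$, find all pairs $v\sim u$ with $a\in C_v$ and $b\in C_u$. Declare the family of each unexposed endpoint lucky. The exposed label sets now determine $A_{ab}$, which is returned.

**Calls that are not flat.** We compare responses using the shifted payoff $p(a)=(Az)_a+z(R)$. A mask has $p(a')=\Lambda z_a$. By (P2), every other strategy has $p\le2+\lambda(c+1)=\Lambda\sigma$. If $z$ is not flat, return the mask of its heaviest pool strategy. This is an exact best response.

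**Flat calls.** Let $E$ be the set exposed before the call, and define

$$y_u=z(C_u)\mathbf 1\{u\in E\},\qquad g_v=\sum_uJ_{vu}y_u,\qquad d_v=\sum_{u\sim v}y_u.$$

These quantities stay fixed during the call, and $|g_v|\le\lambda d_v\le\lambda D_v(z)$.

Let $\mathcal H$ be the set of unexposed non-root nodes with $d_v\ge\gamma$. Call a pool strategy $a$ *hot* if

$$\sum_{v\in E:\,a\in C_v}d_v\ge(c+1)\gamma.$$

A *collision* occurs if a node of $\mathcal H$ has a hot label, or if two nodes of $\mathcal H$ share a label. In that case, declare lucky every family that meets $\mathcal H$. Let $E'$ be the exposed set after this step.

For each strategy $a$ available to the solver, define $\hat p(a)$ by replacing the forest term in $p(a)$ with $\sum_{v\in E':\,a\in C_v}g_v$. The transcript determines $\hat p$.

For each incomplete family $F$ at depth $l\ge1$, put

$$G_F=\kappa_{l-1}y_{\mathrm{parent}(F)}+\lambda_l\sum_{u\in F}y_u.$$

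Put $G_R=1+z(R)$. At every depth $l$ we have $G_F\le2\lambda_l$, because the label sets involved are disjoint. Let $G$ be the largest $G_F$ over incomplete families. Since $R$ is incomplete, $G\ge1$. The answer is chosen as follows, with ties broken in a fixed order.

- **Case 1.** If $\max\hat p\ge G-\rho/2$, return a maximiser of $\hat p$.
- **Case 2.** Otherwise, take a family attaining $G$ and expose its first unexposed member $v$. Return the label $a\in C_v$ whose mask has the least mass.

**Lemma 10.** *In Case 2, the node $v$ is a leaf, $g_v=G$, and $v\in\mathcal H\setminus E'$.*

*Proof.* Suppose the chosen family $F$ has depth $l<L$. It has an exposed member, by $G_F>0$ and (R1). Let $w$ be its last exposed member. By (R2), the family $F'$ of children of $w$ is incomplete. The choice of scales gives

$$\lambda_ly_w+\kappa_l\sum_{u\in F'}y_u=\frac{G_{F'}}{\Gamma_l}\le\frac{G_F}{\Gamma_l}\le\frac\rho4.$$

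If $w$ is a root, the left side equals $G-\hat p(w)$, so Case 1 applies.

Otherwise the left side equals $G-g_w$. Sum $\hat p$ over $C_w$. The masks subtract at most $\Lambda$ in total. By (P2), the other nodes contribute at most $\lambda\sum_{v'\ne w}|C_w\cap C_{v'}|\,d_{v'}\le\lambda c$ in absolute value. For large $m$, some label therefore has

$$\hat p\ge g_w-2(\Lambda+\lambda c)/m\ge G-\rho/2.$$

Again Case 1 applies.

So $F$ consists of leaves. Its first unexposed member has $g_v=G\ge1$, and hence $d_v\ge1/\lambda\ge\gamma$. ∎

The answer ignores two contributions from unexposed nodes:

$$e_1(a)=\sum_{v:\,a\in C_v}\ \sum_{u\sim v,\ u\notin E}z(C_u),\qquad e_2(a)=\sum_{v\notin E\cup\mathcal H\cup R:\ a\in C_v}d_v.$$

Call the query *regular* if $e_1(a)\le c\gamma$ and $e_2(a)\le c\gamma$ for every $a$.

**Lemma 11.** *On $\mathcal G$, the answer to a regular flat call is a $\rho$-best response.*

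*Proof.* If an available strategy $a$ labels no node of $\mathcal H\setminus E'$, then

$$|p(a)-\hat p(a)|\le\lambda\big(e_1(a)+e_2(a)\big)\le\rho/4.\tag{7}$$

If $a$ labels some $v\in\mathcal H\setminus E'$, no collision occurred. So $v$ is unique and $a$ is not hot. This gives

$$|p(a)-g_v+\Lambda z_{a'}|\le\lambda(3c+1)\gamma=\rho/4,\qquad\hat p(a)\le\rho/4.\tag{8}$$

Every unexposed non-root node has $g_v\le G$, and every unexposed root has $p\le G_R\le G$. Thus, over the full game,

$$\max p\le\max\{\max\hat p,\,G\}+\rho/4.$$

In Case 1 the answer has $\hat p\ge1/2$, so (7) applies to it. Its error is at most $\rho/2+2\cdot\rho/4=\rho$.

In Case 2, Lemma 10 and (8) give $p(a)\ge G-\rho/4-2\Lambda/m$. The error is at most $\rho/2+o(1)$. ∎

### B.4 Shortcuts are rare

Fix the solver's coins. Give a lucky family at depth $l$ the *weight* $m^{L-l+1}$, the number of leaves in its subtrees.

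**Lemma 12.** *Condition on any transcript consistent with $\mathcal G$, without conditioning on $\mathcal G$ itself. The next query creates expected lucky weight $O(1/m)$. If it is a flat call, it is irregular with probability at most $N^{-7}$.*

*Proof.* Given the exposed label sets, the transcript imposes only two kinds of condition on the other incidences. Certain episodes found no further adjacent pair, and certain calls had no collision. Positive findings add no condition, because all nodes involved in them were exposed.

Both conditions are decreasing events. Harris's (1960) inequality states that, under a product measure, an increasing function and a decreasing function are non-positively correlated. We may therefore bound any increasing function of the unexposed incidences by its expectation under their original product law. Every random quantity bounded below is increasing. The bounds of Lemma 9 apply to exposed data, since the transcript is consistent with $\mathcal G$.

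*Episodes.* Let $a$ and $b$ belong to depths $l$ and $l'$. We may assume $|l-l'|\le1$. At most $2m^{l'}$ exposed nodes are labelled by $b$, and each has at most one neighbour of the type of $a$. Their unexposed neighbours contribute expected weight at most

$$2m^{l'}\cdot\frac mN\cdot m^{L-l+1}\le\frac{2m^{L+3}}N.$$

The same holds with $a$ and $b$ exchanged. Put $j=\min\{l,l'\}$. There are at most $Nm^{j-1}$ relevant pairs with both endpoints unexposed. Each is found with probability $(m/N)^2$ and creates weight at most $2m^{L-j+1}$. The total is $O(m^{-6})$.

*Collisions.* By (P3), $\mathcal H$ meets $O(m)$ families and has $O(m^2)$ nodes. By (P4), at most $m^4$ strategies are hot. A collision has probability at most

$$|\mathcal H|\,m^4\,\frac mN+|\mathcal H|^2\,\frac{m^2}N=O(m^7/N).$$

It creates weight $O(m^{L+1})$. The expected weight is $O(1/m)$.

*Regularity.* For $e_2(a)$, the weights $d_v$ are below $\gamma$ and total at most $2m^L$ by (P3). So (6) applies.

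For $e_1(a)$, first reveal all nodes labelled by $a$. There are at most $4m^L$, except with probability $e^{-\Omega(m)}$. Their neighbours are distinct and have types other than that of $a$. Unexposed roots have zero mass. Thus $e_1(a)$ is a sum of independent incidences with weights $z_b\le\sigma\le\gamma$. These weights total at most $4m^L$, since the neighbours of one node use different pools. So (6) applies again. A union bound over $a$ completes the proof. ∎

### B.5 Proof of Theorem 5

Assign weight one to each Case 2 exposure, in addition to the lucky weights. We claim that a complete family at depth $l\ge1$, together with its descendants, has received weight at least $(m-1)^{L-l+1}$.

This is immediate if the family is lucky. A complete leaf family that is not lucky needed at least $m-1$ Case 2 exposures. In any other complete family that is not lucky, all members but the first were exposed by (R2), by Lemma 10. So its first $m-1$ members have complete child families, and the claim follows by induction.

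Roots after $r_1$ are exposed only by (R2). Exposing $r_n$ therefore requires total weight at least $(n-1)(m-1)^L$. By Lemma 12, $Q$ queries create expected weight at most $2Q$. For $Q=o(nm^L)$, Markov's inequality and a union bound show that, with probability $1-o(1)$,

$$\mathcal G\text{ holds, every flat call is regular, and }r_n\text{ is never exposed.}\tag{9}$$

To obtain an oracle that is always valid, switch to exact responses if a prescribed answer is invalid or $r_n$ is exposed. By Lemma 11, no switch occurs on (9). On that event the output omits $r_n$, which earns $1$ against every other strategy. Its exploitability is thus at least $2$.

Take $n=N$ and the largest $m$ with $6Lm^{L+10}\le k$. Then $k^{2-\xi}=o(m^{2L+9})=o(nm^L)$. Averaging over the solver's coins and over games in $\mathcal G$ gives a fixed game on which the solver succeeds with probability $o(1)$. Multiplying its payoffs by $\varepsilon\le\varepsilon_0$ proves the theorem. ∎

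### B.6 Proof of Corollary 6

Use the construction with $n=2$ and error parameter $\rho'=\rho/2$. Then $Q=k^{1-\xi}=o(m^L)$.

Add $N+1$ public *dummy* strategies, which lose $1$ to the roots and tie with everything else. They have $p=\hat p=0$. The analysis is unchanged, and the prescribed oracle never returns a dummy. Run the solver in this reference game, with $r_2$ omitted from its list of strategies. Event (9) has probability $1-o(1)$.

Mark each dummy that appears in an episode, or has mass above $\rho'$ in a call or an output mixture. Only $O(Q)=o(N)$ dummies are marked.

Form the actual game by putting $r_2$ in the place of a uniformly random dummy. All strategies of this game are on the solver's list. The chosen place is independent of the reference run, so it is unmarked with probability $1-o(1)$.

Suppose it is unmarked and (9) holds. Then all episode answers are unchanged. If a call gives that place mass $\mu\le\rho'$, every strategy's payoff decreases by between $\mu$ and $2\mu$. The reference answers therefore have error at most $2\rho'=\rho$. An oracle that gives the reference answer whenever it is valid reproduces the same run. Its output has exploitability at least $2(1-\rho')>1$. Averaging and rescaling as before finishes the proof. ∎

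## C Proof of Theorem 7

**Cost.** Fix a budget $K$. The choice of $d$ gives $M^d\le b^d\le K$. For $j<d$, the group $\mathcal P_j$ is emptied after every $b^{j+1}$ discoveries. Also $|\mathcal P_d|\le K\le b^{d+1}$. Hence $|\mathcal P_j|\le b^{j+1}$ for every $j$.

One pass through a level-$j$ interval contains $M^j$ checks. Since $b\ge2M\ge L$, its number of episodes is

$$O\Big(\sum_{i\le j}M^{j-i}\cdot Mb^{i+1}\Big)=O(Mb^{j+1}).$$

There are at most $K/b^j$ rewinds of level $j$, and each erases at most one such pass. Counting both surviving and erased work, the run has at most

$$M^d+\sum_jK(M/b)^j\le3K$$

checks and $O(LKMb)$ episodes. Summing over the budgets $K<2k$ gives the stated costs.

**The learners.** Put $\zeta=\varepsilon/(6(L+1))$. The group $\mathcal P_j$ changes only at a rewind of level at least $j$, and such a rewind restarts the level-$j$ learner. A lower rewind erases none of that learner's updates. Each instance of a learner is therefore an ordinary MWU process with fixed experts and conditionally unbiased feedback in $[-1,1]$.

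With $n\le K+L$ experts and rate $\sqrt{2\ln n/M}$, its regret on the sampled payoffs is at most $\sqrt{2M\ln n}$ on every prefix. By the maximal Azuma–Hoeffding inequality, its true regret on every prefix is $O(\sqrt{M\ln(n/p)})$ with probability at least $1-p$.

A run starts $O(LK)$ instances. If $C_0$ is large enough, all their prefix regrets are at most $\zeta M$ with probability at least $1-1/(100K)$, and also $\zeta M\ge2$. A union bound over budgets shows that this holds in all runs with probability at least $0.99$.

**Chaining the checks.** Fix a player and the surviving history of the final run. Let $f(t)$ be that player's regret against the full game through round $t$, with $f(0)=0$.

At an accepted check $t$, the oracle returned a strategy $s$ that then belonged to some $\mathcal P_j$. Let $(t_0,t_0+M^{j+1}]$ be the level-$j$ interval containing $t$. For $j\ge1$, the regret to $s$ over $(t_0,t]$ has three parts:

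- The level-$j$ mixtures lose at most $\zeta M\cdot M^j$ to $s$ on the subintervals before the last.
- They lose at most $2M^j\le\zeta M^{j+1}$ on the last subinterval.
- The played mixtures lose at most $\zeta M$ to the level-$j$ mixture on each level-$0$ interval, hence at most $\zeta M^{j+1}$ in total.

For $j=0$, the regret to $s$ is at most $\zeta M$ directly. Since $s$ is a $\delta$-best response at time $t$,

$$f(t)\le f(t_0)+3\zeta M^{j+1}+\delta T.$$

The time $t_0$ is zero or an earlier accepted check, so we can iterate from $t=T$. There are at most $M^d$ steps, and no interval is used twice. The intervals of each level have total length $T$. Therefore

$$f(T)\le3\zeta(d+1)T+M^d\delta T.$$

Adding the two players' regrets and dividing by $T$ gives $\mathrm{Exploit}\le\varepsilon+2M^L\delta$. ∎
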